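\documentclass[reqno,12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumerate,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathscr{E}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title[Necessary and sufficient conditions for random singular integrals]{Necessary and sufficient conditions for the boundedness of wavelet singular integrals with independent random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\{\psi_I\}$ be a real orthonormal wavelet basis of $L^2(\R)$ with $|\psi(x)|\le C(1+|x|)^{-1-\varepsilon}$, and let the $a_I$ be independent real random variables. For $1<p<\infty$ and $1\le q<\infty$ we find all the sequences for which $Tf=\sum_I a_I\ip{f}{\psi_I}\psi_I$ is bounded from $L^p(\R)$ to $L^p(\R;L^q(\Omega))$, or satisfies the corresponding weak type $(1,1)$ inequality. For $q<2$ the answer is a Carleson condition on the laws of the $a_I$, which allows infinite variances. With no moment hypothesis, we also find all the sequences for which the series of each fixed $f\in L^p(\R)$ converges almost surely in $L^p(\R)$.
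\end{abstract}
\maketitle

\section{Introduction}

Let $\D^j$ be the collection of the intervals $I=[k2^{-j},(k+1)2^{-j})$, $k\in\mathbb Z$, and let $\D$ be the union of all the $\D^j$. For such an $I$ write $\psi_I(x)=2^{j/2}\psi(2^jx-k)$. Throughout the paper $\psi$ is real, $\{\psi_I:I\in\D\}$ is an orthonormal basis of $L^2(\R)$, and
\begin{equation}\label{eq:decay}
|\psi(x)|\le C(1+|x|)^{-1-\varepsilon}
\end{equation}
for some $\varepsilon>0$. A sequence $a=(a_I)$ of real random variables on $(\Omega,\PP)$ defines formally the kernel $\sum_I a_I(\omega)\psi_I(x)\psi_I(y)$ and the operator
\begin{equation}\label{eq:T}
T_\omega f=\sum_{I\in\D}a_I(\omega)\ip{f}{\psi_I}\psi_I .
\end{equation}
We write $\E$ for the expectation and $L^p(L^q)$ for $L^p(\R;L^q(\Omega))$.

Aimar and G\'omez \cite{AG} proved that $T$ maps $L^p(\R)$ into $L^p(L^2)$ for $1<p<\infty$, with a weak type estimate for $p=1$. Their coefficients are independent, subgaussian with a common variance factor, and satisfy $\sum_I\E|a_I|<\infty$. Their wavelet is either the Haar function, on the half line, or one whose derivative also satisfies \eqref{eq:decay}. We replace these hypotheses by conditions that are both necessary and sufficient. The conditions involve the Carleson norm of a nonnegative sequence,
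\[
\|\beta_I\|_\C=\sup_{J\in\D}\frac1{|J|}\sum_{I\subseteq J}\beta_I|I| .
\]

There are two main results, both for independent $a_I$. The first one, Theorem~\ref{thm:mixed}, concerns the boundedness of $T$ from $L^p(\R)$ to $L^p(L^q)$, for $1<p<\infty$ and $1\le q<\infty$, and the weak type $(1,1)$. For $q\ge2$ each of these properties is equivalent to $\sup_I\|a_I\|_q<\infty$. For $1\le q<2$ each of them holds if and only if
\[
a_I=u_I+v_I,\qquad \sup_I\|u_I\|_2<\infty,\qquad \big\|\,\|v_I\|_q^{2q/(2-q)}\big\|_\C<\infty .
\]
Whether such a splitting exists is decided by an explicit formula in the laws of the $|a_I|$, and this formula gives the norm of $T$ up to constants. Thus for $q<2$ bounded moments of order $q$ are not enough, and yet every $a_I$ may have infinite variance. The sufficiency does not use independence.

The second one, Theorem~\ref{thm:as}, assumes no moments. For $1<p<\infty$ it characterizes the sequences such that, for each $f\in L^p(\R)$, the series \eqref{eq:T} converges almost surely in $L^p(\R)$. For $p\le2$ this happens exactly when the condition of the first result, with $q=p$, holds after the $a_I$ are altered on events of summable probability. For $p>2$ that statement is false. The correct condition contains a further term, governed by a maximal function of weak $L^2(\Omega)$ norms.

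Let us place these results among the earlier ones. Wavelets with no smoothness are unconditional bases of $L^p$ under mild decay, by theorems of Gripenberg \cite{Gr} and Wojtaszczyk \cite{Wo}. The absence of smoothness here is due to their method, and the case $q\ge2$ is a short consequence of it. The new content lies in the case $q<2$ and in Theorem~\ref{thm:as}. Operator valued martingale transforms were studied in \cite{MT}, and Girardi and Weis \cite{GW} characterized by pointwise $R$-boundedness the multipliers that act on all martingales with values in a UMD space. Our condition is an averaged one, and it does not give a uniform bound along the branches of the dyadic tree (Section~\ref{sec:conc}). Moment conditions that suffice for the almost sure convergence of randomized unconditional series are classical; see \cite{Kv} and the introduction of \cite{EJV}. Sharp results are known for wavelet series with identically distributed multipliers, regarding continuity \cite{EJV} and Besov regularity for prescribed coefficient profiles \cite{HJV}. Exact moment conditions for random Dirichlet series appear in \cite{CHW}. We know of no earlier characterization for \eqref{eq:T} with arbitrary independent laws.

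Section~\ref{sec:tools} collects the wavelet estimates and the truncation of random variables that we need. Section~\ref{sec:mixed} contains the characterization in mixed norms, and Section~\ref{sec:as} the almost sure one. Section~\ref{sec:conc} gives concentration estimates and examples.

\section{Wavelet estimates and truncation of random variables}\label{sec:tools}

The constants $c,C$, and those implicit in $\simeq$, may depend on $\psi$ and on the exponents. Let $M$ be the uncentered Hardy--Littlewood maximal operator. We use four classical inequalities. The first is that of Fefferman and Stein \cite{FS},
\begin{equation}\label{eq:FS}
\Big\|\Big(\sum_n (Mg_n)^s\Big)^{1/s}\Big\|_p\le C\Big\|\Big(\sum_n|g_n|^s\Big)^{1/s}\Big\|_p,\qquad 1<p,s<\infty .
\end{equation}
The Paley--Zygmund inequality says that $\PP\{Z\ge\frac12\E Z\}\ge(\E Z)^2/(4\E Z^2)$ for $Z\ge0$ with $0<\E Z^2<\infty$. The Marcinkiewicz--Zygmund inequality says that $\|\sum X_n\|_q\simeq\|(\sum X_n^2)^{1/2}\|_q$ for independent centered $X_n$ and $1\le q<\infty$. Rosenthal's inequality \cite{Ro} says that, for independent $Y_n\ge0$ and $1\le s<\infty$,
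\begin{equation}\label{eq:Ros}
\E\Big(\sum_nY_n\Big)^s\le C_s\Big(\sum_n\E Y_n^s+\Big(\sum_n\E Y_n\Big)^s\Big).
\end{equation}

Put $\varphi_I=|I|^{1/2}\psi_I$, and $S(d)=(\sum_Id_I^2\chi_I)^{1/2}$ for a real sequence $d$. Let $mI$ be the interval concentric with $I$ of length $m|I|$. Fix $m_0\ge1$, $\delta_0>0$ and a set $G\subseteq m_0[0,1)$ of positive measure on which $|\psi|\ge\delta_0$. The sets $G_I=\{x:2^jx-k\in G\}$ satisfy
\[
G_I\subseteq m_0I,\qquad |G_I|=|G||I|,\qquad |\varphi_I|\ge\delta_0\chi_{G_I}.
\]
The first lemma is a device of Frazier and Jawerth \cite{FJ}.

\begin{lemma}\label{lem:sets}
Let $E_I\subseteq mI$ be measurable, with $|E_I|\ge\delta|I|$. For $1<p<\infty$ and $1\le s<\infty$,
\[
\Big\|\Big(\sum_I|d_I\varphi_I|^s\Big)^{1/s}\Big\|_p\simeq\Big\|\Big(\sum_I|d_I|^s\chi_{E_I}\Big)^{1/s}\Big\|_p ,
\]
with constants that also depend on $m$ and $\delta$.
\end{lemma}
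\begin{proof}
We have $|\varphi_I|\le C(M\chi_{E_I})^{1+\varepsilon}$ and $\chi_{E_I}\le C(M\chi_{G_I})^{1+\varepsilon}$. Apply \eqref{eq:FS}, with exponents $p(1+\varepsilon)$ and $s(1+\varepsilon)$, to the functions $|d_I|^{1/(1+\varepsilon)}\chi_{E_I}$ and to the functions $|d_I|^{1/(1+\varepsilon)}\chi_{G_I}$.
\end{proof}

The next two statements are vector valued forms of the results in \cite{Gr,Wo}. We include the proofs, which use wavelet projections in place of averages in the Calder\'on--Zygmund decomposition. The bound for the projection kernels is in \cite{KKR}.

\begin{lemma}\label{lem:CZ}
Let $X,Y$ be Banach spaces, let $\F\subset\D$ be finite, and let $A_I:X\to Y$, $I\in\F$, be linear operators of norm at most $1$. Assume that $Uf=\sum_{I\in\F}A_I\ip f{\psi_I}\psi_I$ has norm at most $1$ from $L^s(X)$ to $L^s(Y)$, for some $1<s<\infty$. Then
\[
|\{x:\|Uf(x)\|_Y>t\}|\le Ct^{-1}\|f\|_{L^1(X)},\qquad t>0,
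\]
where $C$ depends only on $\psi$ and $s$.
\end{lemma}
\begin{proof}
By \eqref{eq:decay}, $\sum_{I\in\D^i}|\psi_I(x)\psi_I(y)|\le C2^i(1+2^i|x-y|)^{-1-\varepsilon}$. Hence
\begin{equation}\label{eq:scales}
\sum_{|I|>2^{-j}}|\psi_I(x)\psi_I(y)|\le C2^j,\qquad
\sum_{|I|\le2^{-j}}|\psi_I(x)\psi_I(y)|\le\frac{C2^{-j\varepsilon}}{|x-y|^{1+\varepsilon}} .
\end{equation}
Parseval's identity for bounded functions with disjoint compact supports gives $\sum_I\psi_I(x)\psi_I(y)=0$ almost everywhere. So the kernel $P_j(x,y)=\sum_{|I|>2^{-j}}\psi_I(x)\psi_I(y)$ obeys both bounds in \eqref{eq:scales}, and $|P_j(x,y)|\le C2^j(1+2^j|x-y|)^{-1-\varepsilon}$ almost everywhere.

Let $Q$ run over the maximal dyadic intervals on which the mean of $\|f\|_X$ exceeds $t$. These means are at most $2t$, and $\sum|Q|\le\|f\|_1/t$. Let $g$ be the restriction of $f$ to the complement of $\bigcup Q$. For $Q\in\D^j$ put $h_Q(x)=\int_QP_j(x,y)f(y)\,dy$, and let $h=\sum h_Q$. Since $\|h_Q\|_X\le Ct(M\chi_Q)^{1+\varepsilon}$, this series converges in $L^1(X)$, and \eqref{eq:FS} gives $\|h\|_s^s\le Ct^s\sum|Q|$. Also $\|g\|_s^s\le t^{s-1}\|f\|_1$. Chebyshev's inequality now yields the required bound for $U(g+h)$.

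The coefficient $\ip{h_Q}{\psi_I}$ equals $\ip{f\chi_Q}{\psi_I}$ if $|I|>|Q|$, and it vanishes otherwise. Therefore
\[
U(f-g-h)=\sum_Q\ \sum_{I\in\F,\ |I|\le|Q|}A_I\ip{f\chi_Q}{\psi_I}\psi_I .
\]
By \eqref{eq:scales}, the integral of the norm of this function outside $\bigcup3Q$ is at most
\[
C\sum_Q\int_Q\|f(y)\|_X\int_{|x-y|\ge|Q|}\frac{|Q|^\varepsilon}{|x-y|^{1+\varepsilon}}\,dx\,dy\le C\|f\|_1 .
\]
Since $|\bigcup3Q|\le3\|f\|_1/t$, the proof is complete.
\end{proof}

\begin{proposition}\label{prop:square}
Let $1<p,q<\infty$. For finitely many $g_I\in L^q(\Omega)$,
\begin{equation}\label{eq:square}
\Big\|\sum_Ig_I\varphi_I\Big\|_{L^p(L^q)}\simeq\Big\|\Big(\sum_Ig_I^2\varphi_I^2\Big)^{1/2}\Big\|_{L^p(L^q)} .
\end{equation}
Moreover, $\{\varphi_I\}$ is an unconditional basis of $L^p(\R)$. A series $\sum d_I\varphi_I$ converges in $L^p(\R)$ if and only if $S(d)\in L^p(\R)$, and then $\|\sum d_I\varphi_I\|_p\simeq\|S(d)\|_p$.
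\end{proposition}
\begin{proof}
Consider the operators $U$ of Lemma~\ref{lem:CZ} with $A_I=\pm1$. They are self-adjoint contractions of $L^2(\R)$. By the lemma, interpolation and duality, they are uniformly bounded on each $L^q(\R)$, and so on $L^q(L^q)$ by Fubini's theorem. The lemma with $X=Y=L^q(\Omega)$ and interpolation give uniform bounds on $L^p(L^q)$ for $p\le q$, and duality gives them for $p>q$. Averaging over the signs with the Khintchine--Kahane inequalities, we get \eqref{eq:square}.

For $f\in C_c(\R)$ the finite partial sums of the wavelet expansion converge to $f$ in $L^2$, and they are bounded in every $L^s$ with $1<s<\infty$. So they converge in $L^p$, and $\{\varphi_I\}$ is an unconditional basis. The last assertion follows from \eqref{eq:square} with constant $g_I$ and from Lemma~\ref{lem:sets}.
\end{proof}

We turn to the random variables. For $0\le q<2$ let $\Phi_q(s)=\min(s^2,|s|^q)$, with $\Phi_0(s)=\min(s^2,1)$. Functions of this type are standard in the study of sums of independent variables; see \cite{KW}. For $X\in L^q(\Omega)$, which is no restriction when $q=0$, define
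\[
\tau_q(X)=\inf\{t>0:\E\Phi_q(tX)\le t^2\}.
\]
For a sequence $a$ in $L^q(\Omega)$ define, with $\inf\emptyset=\infty$,
\begin{equation}\label{eq:Lambda}
\Lambda_q(a)=\inf\big\{\lambda>0:\|\tau_q(a_I/\lambda)^2\|_\C\le1\big\}.
\end{equation}

\begin{lemma}\label{lem:tau}
The number $\tau=\tau_q(X)$ is finite, and
\begin{enumerate}[\rm(\ref{lem:tau}.a)]
\item $\E\Phi_q(tX)\ge t^2$ for $0\le t\le\tau$;
\item $\E X^2\chi_{\{\tau|X|\le1\}}\le1$ and $\E|X|^q\chi_{\{\tau|X|>1\}}\le\tau^{2-q}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $t^{-2}\E\Phi_q(tX)=\E\min(X^2,t^{q-2}|X|^q)$ is continuous and nonincreasing on $(0,\infty)$. Its limits are $\E X^2$ at zero and $0$ at infinity. If $\tau>0$ it equals $1$ at $\tau$, which gives both claims. If $\tau=0$, then $\E X^2\le1$.
\end{proof}

The next lemma supplies the test functions for both theorems.

\begin{lemma}\label{lem:test}
If $0<\lambda<\Lambda_q(a)$, there are $J\in\D$ and a finitely supported sequence $0\le t_I\le1$, vanishing unless $I\subseteq J$, such that
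\[
\E\Phi_q(t_Ia_I/\lambda)\ge t_I^2,\qquad \int S(t)^2\,dx=|J|,\qquad\int S(t)^4\,dx\le2|J| .
\]
\end{lemma}
\begin{proof}
Some finite part of $(\tau_q(a_I/\lambda)^2)$ has Carleson norm greater than $1$. Multiplying it by a constant we get a finitely supported sequence $0\le t_I\le\tau_q(a_I/\lambda)$ with $\|t_I^2\|_\C=1$. The supremum is attained at some $J$, and we discard the intervals not contained in $J$. The first claim is (\ref{lem:tau}.a), and the second is the choice of $J$. Finally,
\[
\int S(t)^4\le2\sum_It_I^2\sum_{I'\subseteq I}t_{I'}^2|I'|\le2\sum_It_I^2|I|=2|J| . \qedhere
\]
\end{proof}

\section{$T$ as an operator into $L^p(L^q(\Omega))$. The Carleson condition}\label{sec:mixed}

For $q\ge2$ set $N_q(a)=\sup_I\|a_I\|_q$. For $1\le q<2$ let $1/r=1/q-1/2$, and set
\[
N_q(a)=\inf\Big\{\sup_I\|u_I\|_2+\big\|\,\|v_I\|_q^r\big\|_\C^{1/r}:\ a_I=u_I+v_I\Big\}.
\]
This quantity depends, up to constants, only on the individual laws.

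\begin{proposition}\label{prop:NL}
For $1\le q<2$ and every sequence $a$ in $L^q(\Omega)$, $\frac12N_q(a)\le\Lambda_q(a)\le8N_q(a)$.
\end{proposition}
\begin{proof}
Let $\lambda$ belong to the set in \eqref{eq:Lambda}, and let $\tau_I=\tau_q(a_I/\lambda)$. Take $u_I=a_I\chi_{\{\tau_I|a_I|\le\lambda\}}$ and $v_I=a_I-u_I$. By (\ref{lem:tau}.b), $\|u_I\|_2\le\lambda$ and $\|v_I\|_q^r\le\lambda^r\tau_I^2$. Thus $N_q(a)\le2\lambda$.

For the other inequality, by homogeneity it suffices to consider a splitting in which both terms are at most $1$. Since $\Phi_q(x+y)\le4x^2+4|y|^q$,
\[
\E\Phi_q(ta_I/8)\le\tfrac12t^2+\tfrac12t^q\|v_I\|_q^q .
\]
This is at most $t^2$ when $t^2\ge\|v_I\|_q^r$. Hence $\tau_q(a_I/8)^2\le\|v_I\|_q^r$, and $\Lambda_q(a)\le8$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $1\le q<2$ and $0<\kappa\le1$. If finitely many independent variables satisfy $\sum\E\Phi_q(X_n)\ge\kappa$, then $\E(\sum X_n^2)^{q/2}\ge c(\kappa,q)>0$.
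\end{lemma}
\begin{proof}
Let $Z=\sum\min(X_n^2,1)$, so that $\E Z^2\le\E Z+(\E Z)^2$. If $\E Z\ge\kappa/2$, the Paley--Zygmund inequality gives $\PP\{Z\ge\kappa/4\}\ge\kappa/12$, which suffices. Otherwise $\sum\PP\{|X_n|>1\}\le1/2$ and $\sum\E|X_n|^q\chi_{\{|X_n|>1\}}\ge\kappa/2$. Integrate over the disjoint events on which $|X_n|>1$ for exactly one, prescribed, $n$. By independence, $\E(\sum X_n^2)^{q/2}\ge\kappa/4$.
\end{proof}

Let $\mathcal L$ be the space of finite linear combinations of the $\psi_I$. On $\mathcal L$ the sum \eqref{eq:T} is finite.

\begin{theorem}\label{thm:mixed}
Let $\psi$ satisfy \eqref{eq:decay}, let $1<p<\infty$ and $1\le q<\infty$, and let $a_I\in L^q(\Omega)$ be independent. Denote by $B_p,B_1\in[0,\infty]$ the best constants in the inequalities
\[
\|Tf\|_{L^p(L^q)}\le B_p\|f\|_p,\qquad
|\{x:\|Tf(x)\|_{L^q(\Omega)}>t\}|\le\frac{B_1}t\|f\|_1,
\]
for $f\in\mathcal L$ and $t>0$. Then
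\[
B_p\simeq B_1\simeq N_q(a),
\]
with constants depending only on $\psi$, $p$ and $q$. If $N_q(a)<\infty$, then even without independence the following hold.
\begin{enumerate}[\rm(\ref{thm:mixed}.a)]
\item For every $f\in L^p(\R)$ the series \eqref{eq:T} converges unconditionally in $L^p(L^q)$, and $\|Tf\|_{L^p(L^q)}\le CN_q(a)\|f\|_p$.
\item The weak type inequality holds with constant $CN_q(a)$ for every $f\in L^1\cap L^2$, and so it extends to $L^1(\R)$ by density.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{The bound $B_p\le CN_q(a)$.} Let $f=\sum d_I\varphi_I\in\mathcal L$. If $q\ge2$, Minkowski's inequality in $L^{q/2}(\Omega)$ gives
\[
\Big\|\Big(\sum_Ia_I^2d_I^2\varphi_I(x)^2\Big)^{1/2}\Big\|_{L^q(\Omega)}\le N_q(a)\Big(\sum_Id_I^2\varphi_I(x)^2\Big)^{1/2},
\]
and we conclude by Proposition~\ref{prop:square}.

Let $q<2$ and $a_I=u_I+v_I$. The operator defined by $u$ is covered by the case $q=2$. Put $\beta_I=\|v_I\|_q^r$, and assume $\|\beta_I\|_\C<\infty$. We have
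\begin{equation}\label{eq:vpart}
\Big\|\sum_Iv_Id_I\varphi_I\Big\|_{L^p(L^q)}\le C\Big\|\Big(\sum_I\beta_I^{q/r}|d_I\varphi_I|^q\Big)^{1/q}\Big\|_p .
\end{equation}
For $q=1$ this is the triangle inequality. For $q>1$ it follows from \eqref{eq:square} and $\ell^q\subset\ell^2$. The right side is estimated as in the theory of multipliers of sequence spaces \cite{FJ,Ve}. Let
\[
E_I=\Big\{x\in I:\sum_{I'\subseteq I}\beta_{I'}\chi_{I'}(x)\le2\|\beta\|_\C\Big\}.
\]
Then $|E_I|\ge|I|/2$. Also $\sum_I\beta_I\chi_{E_I}(x)\le2\|\beta\|_\C$, as one sees by taking the largest interval in any finite family of $I$ with $x\in E_I$. By Lemma~\ref{lem:sets} and H\"older's inequality for sums, the right side of \eqref{eq:vpart} is at most
\[
C\Big\|\Big(\sum_I\beta_I\chi_{E_I}\Big)^{1/r}S(d)\Big\|_p\le C\|\beta\|_\C^{1/r}\|f\|_p .
\]
This proves the bound. Since $\{\psi_I\}$ is an unconditional basis of $L^p(\R)$, (\ref{thm:mixed}.a) follows.

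\emph{The bound $B_1\le CB_p$.} Taking $f=\psi_I$ gives $\|a_I\|_q\le B_p$. By unconditionality, the finite partial sums of \eqref{eq:T} have norm at most $CB_p$ from $L^p(\R)$ to $L^p(L^q)$. Apply Lemma~\ref{lem:CZ} to them, with $X=\R$ and $Y=L^q(\Omega)$. This gives $B_1\le CB_p$. Passing to the limit in $L^2(L^q)$ gives (\ref{thm:mixed}.b). Independence has not been used so far.

\emph{The bound $N_q(a)\le CB_1$.} Assume $B_1<\infty$. On $G_I$ we have $\|T\varphi_I(x)\|_q\ge\delta_0\|a_I\|_q$, so $\|a_I\|_q\le CB_1$. This settles the case $q\ge2$.

Let $q<2$. Centering the $a_I$ at most doubles $B_1$, and it changes $N_q(a)$ by at most $\sup_I|\E a_I|\le CB_1$. So we may assume $\E a_I=0$. Given $0<\lambda<\Lambda_q(a)$, take $J$ and $(t_I)$ from Lemma~\ref{lem:test}, and let $f=\sum t_I\varphi_I$. Since $\|f\|_2^2=|J|$ and $t_I\le1$,
\[
\|f\|_1\le|3J|^{1/2}\|f\|_2+\sum_{I\subseteq J}\int_{\R\setminus3J}|\varphi_I|
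\le\sqrt3\,|J|+C\sum_{I\subseteq J}|I|\Big(\frac{|I|}{|J|}\Big)^{\varepsilon}\le C|J| .
\]
The function $H=\sum t_I^2\chi_{G_I}$ is supported in $m_0J$, and $\int H=|G||J|$. Lemma~\ref{lem:sets}, with $s=2$ and $p=4$, gives $\int H^2\le C\int S(t)^4\le C|J|$. With $\kappa=|G|/(2m_0)\le1$ we have $\int_{\{H\ge\kappa\}}H\ge|G||J|/2$. By the Cauchy--Schwarz inequality, $|\{H\ge\kappa\}|\ge c|J|$.

Fix $x$ with $H(x)\ge\kappa$. The independent variables $X_I=\lambda^{-1}t_Ia_I\chi_{G_I}(x)$ satisfy $\sum\E\Phi_q(X_I)\ge H(x)\ge\kappa$. The Marcinkiewicz--Zygmund inequality and Lemma~\ref{lem:lower} give
\[
\|Tf(x)\|_q\ge c\Big\|\Big(\sum_It_I^2a_I^2\varphi_I(x)^2\Big)^{1/2}\Big\|_q\ge c\lambda\delta_0\Big\|\Big(\sum_IX_I^2\Big)^{1/2}\Big\|_q\ge c\lambda .
\]
The weak type inequality now reads $c|J|\le CB_1|J|/\lambda$. Hence $\Lambda_q(a)\le CB_1$, and Proposition~\ref{prop:NL} ends the proof.
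\end{proof}

The hypotheses of \cite{AG} imply $\sup_I\|a_I\|_q<\infty$ for every finite $q$. So the boundedness theorems of that paper are contained in the case $q=2$. For the Haar system on the half line, take $a_I=0$ when $I\not\subset[0,\infty)$.

\section{The almost sure convergence of the series $T_\omega f$ in $L^p(\R)$}\label{sec:as}

In this section the $a_I$ need not be integrable. We write $\|v\|_{2,\infty}^2=\sup_{s>0}s^2\PP\{|v|>s\}$. For $p\ne2$ we define $r$ by $1/r=|1/p-1/2|$.

\begin{theorem}\label{thm:as}
Let $\psi$ satisfy \eqref{eq:decay}, let $1<p<\infty$, and let the $a_I$ be independent real random variables. The following are equivalent.
\begin{enumerate}[\rm(\ref{thm:as}.a)]
\item For each $f\in L^p(\R)$ the series \eqref{eq:T} converges in $L^p(\R)$ almost surely.
\item We can write $a_I=u_I+v_I+z_I$, where $u_I,v_I,z_I$ are Borel functions of $a_I$,
\[
\sum_I\PP\{z_I\ne0\}<\infty,\qquad\sup_I\E|u_I|^{\max(p,2)}<\infty,
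\]
and
\begin{align*}
&\big\|\,\|v_I\|_p^r\big\|_\C<\infty&&\text{if }p<2,\\
&v_I=0&&\text{if }p=2,\\
&\sup_I\|v_I\|_2<\infty\quad\text{and}\quad\int_\R\sup_{I\ni x}\frac{\|v_I\|_{2,\infty}^r}{|I|}\,dx<\infty&&\text{if }p>2 .
\end{align*}
\end{enumerate}
\end{theorem}

The exceptional set in (\ref{thm:as}.a) may depend on $f$. The order of summation is irrelevant, by Proposition~\ref{prop:square}. For a real sequence $b$ put
\[
\|b\|=\Big\|\Big(\sum_Ib_I^2|I|^{-2/p}\chi_I\Big)^{1/2}\Big\|_p .
\]
This norm is increasing in the $|b_I|$, and the unit vectors have norm $1$. By Proposition~\ref{prop:square}, (\ref{thm:as}.a) says that $ab=(a_Ib_I)$ has finite norm almost surely whenever $\|b\|<\infty$. Write $W_I(b)=\min(1,|a_Ib_I|)$.

We first make (\ref{thm:as}.a) quantitative. The second part of the proof is the stopping time argument of Hoffmann-J{\o}rgensen \cite{HJ}.

\begin{lemma}\label{lem:unif}
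Assume {\rm(\ref{thm:as}.a)}. For each $\eta>0$ there is $R_\eta$ such that $\PP\{\|ab\|>R_\eta\}\le\eta$ whenever $\|b\|\le1$. There is also $A>0$ such that $\E\|W(b)\|^p\le A$ whenever $\|b\|\le1$.
\end{lemma}
\begin{proof}
If the first claim fails, there are $b^n$ with $\|b^n\|\le1$ and $\PP\{\|ab^n\|>4^n\}>\eta$. Then $b=\sum_{n\ge1}2^{-n}|b^n|$ has finite norm, and $\PP\{\|ab\|>2^n\}>\eta$ for every $n$. This contradicts (\ref{thm:as}.a).

For the second claim we may assume, by monotone convergence, that $b$ has finite support, which we enumerate. Let $R=R_{1/2}$ and $s\ge0$. Stop at the first index at which the norm of the initial segment of $W=W(b)$ exceeds $s$. That segment has norm at most $s+1$. Given the stopping index, the remaining segment is independent of it, and has norm greater than $R$ with probability at most $1/2$. Hence
\[
\PP\{\|W\|>s+R+1\}\le\tfrac12\PP\{\|W\|>s\}.
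\]
So $\PP\{\|W\|>k(R+1)\}\le2^{-k}$ for all $k\ge1$, and the claim follows.
\end{proof}

To pass from these uniform bounds to a bound for each coefficient we use separation of convex sets, in the spirit of Maurey's factorization theorems \cite{Ma}. Let $Y$ be the space of finitely supported real sequences on $\D$, with a norm $\|d\|_Y$ that depends only on $(|d_I|)$.

\begin{lemma}\label{lem:sep}
Let $\mathcal K\subset Y\times\R$ be a convex set containing $(0,0)$, with $d\ge0$ for all $(d,s)\in\mathcal K$. Assume that $s\le B$ whenever $(d,s)\in\mathcal K$ and $\|d\|_Y\le1$. Then there are $\kappa_I\ge0$ such that
\[
\sum_I\kappa_I|d_I|\le B\|d\|_Y\quad(d\in Y),\qquad s\le B+\sum_I\kappa_Id_I\quad((d,s)\in\mathcal K).
\]
\end{lemma}
\begin{proof}
The open convex set $O=\{(d,s):\|d\|_Y<1,\ s>B\}$ does not meet $\mathcal K$. So there is a nonzero continuous functional $\alpha s-\ell(d)$ whose supremum on $\mathcal K$ is at most its infimum on $O$. This forces $\alpha\ge0$ and $0\le\alpha B-\|\ell\|$. Hence $\alpha>0$, and we may take $\alpha=1$. Then $\|\ell\|\le B$, and $s\le B+\ell(d)$ on $\mathcal K$. Let $\kappa_I$ be the absolute value of $\ell$ at the unit vector of index $I$.
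\end{proof}

We shall also use the following consequence of \eqref{eq:Ros}. If $p>2$ and the $\xi_I\ge0$ are independent, then
\begin{equation}\label{eq:Ros2}
\E\|\xi\|^p\le C_{p/2}\Big(\sum_I\E\xi_I^p+\big\|\big((\E\xi_I^2)^{1/2}\big)_I\big\|^p\Big).
\end{equation}
To see it, apply \eqref{eq:Ros} to $\xi_I^2|I|^{-2/p}\chi_I(x)$ and integrate in $x$.

\begin{proof}[Proof of Theorem~\ref{thm:as}]
\textbf{Sufficiency.} Assume (\ref{thm:as}.b), and let $\|b\|<\infty$. By the Borel--Cantelli lemma, $z$ has finite support almost surely. Theorem~\ref{thm:mixed} with $q=p$, Proposition~\ref{prop:square} and monotone convergence give
\begin{equation}\label{eq:mean}
\E\|ub\|^p\le C\|b\|^p\quad\text{for all }p,\qquad \E\|vb\|^p\le C\|b\|^p\quad\text{for }p\le2,
\end{equation}
where $C$ depends on the splitting. It remains to treat $v$ when $p>2$. Let $V_I=\min(1,|v_Ib_I|)$. Then
\[
\E V_I^p=\int_0^1ps^{p-1}\PP\{|v_Ib_I|>s\}\,ds\le\frac p{p-2}\|v_I\|_{2,\infty}^2b_I^2 .
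\]
The exponents $r/2$ and $p/2$ are conjugate. By H\"older's inequality,
\[
\sum_I\|v_I\|_{2,\infty}^2b_I^2\le\int\Big(\sup_{I\ni x}\frac{\|v_I\|_{2,\infty}^2}{|I|^{2/r}}\Big)\sum_Ib_I^2|I|^{-2/p}\chi_I(x)\,dx<\infty .
\]
Since also $\E V_I^2\le Cb_I^2$, inequality \eqref{eq:Ros2} shows that $\|V\|<\infty$ almost surely. Moreover $\sum\PP\{|v_Ib_I|>1\}\le\sum\E V_I^p<\infty$. So almost surely $V_I=|v_Ib_I|$ for all but finitely many $I$, and $\|vb\|<\infty$.

\medskip
\textbf{Necessity for $p<2$.} Assume (\ref{thm:as}.a).

\emph{Step 1: $\Lambda_0(a)<\infty$.} Let $0<\lambda<\Lambda_0(a)$, and take $J$ and $(t_I)$ from Lemma~\ref{lem:test}. Choose constants $\theta_I\in[0,1]$ so that $Z_I=\theta_I\Phi_0(t_Ia_I/\lambda)$ has mean $t_I^2$. Put $Z(x,\omega)=\sum Z_I(\omega)\chi_I(x)$. The $Z_I$ are independent and take values in $[0,1]$, so $\E Z^2\le S(t)^2+S(t)^4$. On $J\times\Omega$, with normalized measure, $Z$ therefore has mean $1$ and second moment at most $3$. By the Paley--Zygmund inequality, $Z\ge1/2$ on a set of measure at least $1/12$. Consequently
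\[
\PP\big\{|\{x\in J:Z(x,\cdot)\ge\tfrac12\}|\ge|J|/24\big\}\ge1/24 .
\]
The sequence $b_I=t_I(|I|/|J|)^{1/p}$ satisfies $\|b\|=|J|^{-1/p}\|S(t)\|_p\le1$, by H\"older's inequality. On the event above,
\[
\|ab\|\ge\lambda|J|^{-1/p}\|Z^{1/2}\|_p\ge2^{-1/2}24^{-1/p}\lambda .
\]
By Lemma~\ref{lem:unif}, $\lambda\le2^{1/2}24^{1/p}R_{1/25}$. This proves the claim.

Now fix $\lambda$ such that $\tau_I=\tau_0(a_I/\lambda)$ satisfies $\|\tau_I^2\|_\C\le1$. Let $u_I=a_I\chi_{\{\tau_I|a_I|\le\lambda\}}$ and $y_I=a_I-u_I$. By (\ref{lem:tau}.b),
\begin{equation}\label{eq:rare}
\E u_I^2\le\lambda^2,\qquad\big\|\PP\{y_I\ne0\}\big\|_\C\le1 .
\end{equation}

\emph{Step 2: the nonzero $y_I$ act on almost disjoint sets.} Let $\|b\|\le1$ and $V_I=\min(1,|y_Ib_I|)\le W_I(b)$. Consider the random sets
\[
E_I=\Big\{x\in I:\sum_{I'\subsetneq I}\chi_{\{y_{I'}\ne0\}}\chi_{I'}(x)\le1\Big\}.
\]
The variable $|E_I|$ is independent of $y_I$. By \eqref{eq:rare} and Markov's inequality, $\E|E_I|\ge|I|/2$. A point belongs to at most two sets $E_I$ with $y_I\ne0$, since among three such intervals the largest would violate the definition. Thus
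\[
\sum_IV_I^p|I|^{-1}\chi_{E_I}\le2\Big(\sum_IV_I^2|I|^{-2/p}\chi_I\Big)^{p/2}.
\]
Integrating in $x$ and $\omega$, and using Lemma~\ref{lem:unif}, we get
\begin{equation}\label{eq:sumV}
\sum_I\E\min(1,|y_Ib_I|^p)\le4A\qquad\text{whenever }\|b\|\le1 .
\end{equation}

\emph{Step 3: separation and truncation.} The functions $F_I(t)=\E\min(1,t|y_I|^p)$ are concave on $[0,\infty)$. Since $2/p>1$, the formula
\[
\|d\|_Y=\big\|(|d_I|^{1/p})_I\big\|^p=\int\Big(\sum_I\big(|d_I||I|^{-1}\big)^{2/p}\chi_I\Big)^{p/2}dx
\]
defines a norm. By \eqref{eq:sumV}, Lemma~\ref{lem:sep} applies to $\mathcal K=\{(d,s):d\ge0,\ s\le\sum F_I(d_I)\}$ with $B=4A$. Let $\gamma_I=\sup_{t\ge0}(F_I(t)-\kappa_It)\ge0$. Maximizing in each coordinate separately, we obtain
\begin{equation}\label{eq:affine}
F_I(t)\le\gamma_I+\kappa_It\quad(t\ge0),\qquad\sum_I\gamma_I<\infty .
\end{equation}
Let $\sigma=r/p=2/(2-p)$, and let $\F$ be a finite family of dyadic subintervals of $J\in\D$. Test the first inequality of Lemma~\ref{lem:sep} with $d_I=\kappa_I^{\sigma-1}|I|$, $I\in\F$. This gives
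\[
\sum_{\F}\kappa_I^\sigma|I|\le B\int_J\Big(\sum_\F\kappa_I^\sigma\chi_I\Big)^{p/2}\le B|J|^{1-p/2}\Big(\sum_\F\kappa_I^\sigma|I|\Big)^{p/2}.
\]
Hence $\|\kappa_I^\sigma\|_\C<\infty$. This property and \eqref{eq:affine} survive if a positive summable sequence is added to $\kappa$ and to $\gamma$. So we may assume $\kappa_I,\gamma_I>0$.

Put $s_I=\gamma_I/\kappa_I$, $v_I=y_I\chi_{\{s_I|y_I|^p\le1\}}$ and $z_I=y_I-v_I$. Then
\[
s_I\E|v_I|^p+\PP\{z_I\ne0\}=F_I(s_I)\le2\gamma_I .
\]
So $\sum\PP\{z_I\ne0\}<\infty$ and $\|v_I\|_p^r\le(2\kappa_I)^\sigma$. This is (\ref{thm:as}.b).

\medskip
\textbf{Necessity for $p\ge2$.} Assume (\ref{thm:as}.a).

\emph{Step 1: reduction to bounded variances.} The inclusion $\ell^2\subset\ell^p$, Jensen's inequality and Lemma~\ref{lem:unif} give, for $\|b\|\le1$,
\begin{equation}\label{eq:two}
\sum_I\E W_I(b)^p\le A,\qquad\big\|\big((\E W_I(b)^2)^{1/2}\big)_I\big\|^p\le A .
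\end{equation}
Fix $\lambda>A^{1/p}$, and let $\rho_I=\tau_0(a_I/\lambda)/\lambda$. By (\ref{lem:tau}.a), $\E W_I(b)^2\ge\lambda^2b_I^2$ when $0\le b_I\le\rho_I$. If $\|\rho\|>1$, we could choose such a sequence $b$ with $\|b\|=1$, and \eqref{eq:two} would give $\lambda^p\le A$. Therefore $\|\rho\|\le1$. Put $y_I=a_I\chi_{\{\rho_I|a_I|\le1\}}$. From (\ref{lem:tau}.b), and from \eqref{eq:two} with $b=\rho$,
\begin{equation}\label{eq:y}
\E y_I^2\le\lambda^2,\qquad\sum_I\PP\{y_I\ne a_I\}\le A .
\end{equation}
This completes the case $p=2$. From now on $p>2$.

\emph{Step 2: separation.} Let $F_I(t)=\E\min(1,|ty_I|^p)$. Since $F_I(\mu t)\le\mu^pF_I(t)$ for $\mu\ge1$, \eqref{eq:two} implies
\begin{equation}\label{eq:allb}
\sum_IF_I(b_I)\le A(1+\|b\|^p)\qquad\text{for every }b .
\end{equation}
Set $L=AC_{p/2}$ and $\|d\|_Y=\|\sum_I|d_I||I|^{-2/p}\chi_I\|_{p/2}$. Let $\mathcal K$ be the convex hull of the points
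\[
\Big((b_I^2)_I,\ \sum_I\big(F_I(b_I)-Lb_I^p\big)\Big),\qquad b\ge0\text{ finitely supported}.
\]
A point $(d,s)\in\mathcal K$ has the form $d_I=\E\xi_I^2$, $s=\sum\E(F_I(\xi_I)-L\xi_I^p)$. Here $\xi\ge0$ is a random sequence, on an auxiliary probability space, that takes finitely many values, each of finite support. These expressions involve only the marginal laws, so we may take the $\xi_I$ independent. Then \eqref{eq:allb} and \eqref{eq:Ros2} give
\[
s\le A+A\,\E\|\xi\|^p-L\sum_I\E\xi_I^p\le A+L\|d\|_Y^{p/2}.
\]
So Lemma~\ref{lem:sep} applies with $B=A+L$. Let $\gamma_I=\sup_{t\ge0}(F_I(t)-Lt^p-\kappa_It^2)\ge0$. As before,
\begin{equation}\label{eq:affine2}
F_I(t)\le\gamma_I+Lt^p+\kappa_It^2\quad(t\ge0),\qquad\sum_I\gamma_I<\infty .
\end{equation}
We claim that
\begin{equation}\label{eq:kappa}
\int\sup_{I\ni x}\frac{\kappa_I^{r/2}}{|I|}\,dx<\infty .
\end{equation}
For a finite family $\F$ let $h=\max_{I\in\F}\kappa_I|I|^{-2/r}\chi_I$. Write $h=\sum_\F\kappa_I|I|^{-2/r}\chi_{E_I}$ with disjoint sets $E_I\subseteq I$. Given $0\le g\in L^{p/2}(\R)$, put $d_I=|I|^{-2/r}\int_{E_I}g$ for $I\in\F$. For every $\phi\ge0$,
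\[
\int\phi\sum_\F d_I|I|^{-2/p}\chi_I=\sum_\F\frac1{|I|}\int_I\phi\int_{E_I}g\le\int g\,M\phi\le C\|g\|_{p/2}\|\phi\|_{r/2}.
\]
Thus $\|d\|_Y\le C\|g\|_{p/2}$, and $\int hg=\sum\kappa_Id_I\le CB\|g\|_{p/2}$. Hence $\|h\|_{r/2}\le CB$, and \eqref{eq:kappa} follows by monotone convergence. Adding a positive summable sequence to $\kappa$ and to $\gamma$ preserves \eqref{eq:affine2} and \eqref{eq:kappa}. So we may assume $\kappa_I,\gamma_I>0$.

\emph{Step 3: truncation.} Define $s_I>0$ by $Ls_I^p+\kappa_Is_I^2=\gamma_I$, and put $w_I=y_I\chi_{\{s_I|y_I|\le1\}}$. Then $\PP\{w_I\ne y_I\}\le F_I(s_I)\le2\gamma_I$. By \eqref{eq:y}, $z_I=a_I-w_I$ satisfies $\sum\PP\{z_I\ne0\}<\infty$. Moreover,
\begin{equation}\label{eq:w}
\E\min(1,|tw_I|^p)\le2(Lt^p+\kappa_It^2)\qquad\text{for all }t>0 .
\end{equation}
For $t\ge s_I$ this follows from \eqref{eq:affine2}. For $t<s_I$ the left side equals $(t/s_I)^p$ times its value at $s_I$, and $(t/s_I)^p\le(t/s_I)^2$.

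Finally, define $t_I>0$ by $Lt_I^p=\kappa_It_I^2$. Put $u_I=w_I\chi_{\{t_I|w_I|\le1\}}$ and $v_I=w_I-u_I$. Inequality \eqref{eq:w} at $t_I$ gives $\E|u_I|^p\le4L$ and $\PP\{v_I\ne0\}\le4\kappa_It_I^2$. For $t\le t_I$ it gives $\PP\{|v_I|>1/t\}\le4\kappa_It^2$. For $t>t_I$ the same estimate follows from the bound on $\PP\{v_I\ne0\}$. Therefore $\|v_I\|_{2,\infty}^2\le4\kappa_I$, while $\|v_I\|_2\le\lambda$ by \eqref{eq:y}. Together with \eqref{eq:kappa}, this is (\ref{thm:as}.b).
\end{proof}

\section{Concentration and examples}\label{sec:conc}

The concentration inequalities in \cite{AG} hold at fixed points. We record two estimates for the norm $\|T_\omega f\|_p$. The first shows that, for $p\le2$, almost sure convergence already implies a bound in mean on a large event that does not depend on $f$. The second is a routine consequence of Proposition~\ref{prop:square}.

\begin{theorem}\label{thm:conc}
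Let $\psi$ satisfy \eqref{eq:decay}.
\begin{enumerate}[\rm(A)]
\item Let $1<p\le2$, and let the $a_I$ be independent and satisfy {\rm(\ref{thm:as}.a)}. For each $\eta>0$ there are an event $\Omega_\eta$, with $\PP(\Omega_\eta)\ge1-\eta$, and a constant $C_\eta$ depending also on $a$, such that
\[
\int_{\Omega_\eta}\|T_\omega f\|_p^p\,d\PP\le C_\eta\|f\|_p^p\qquad\text{for all }f\in L^p(\R).
\]
\item Let $1<p<\infty$. Let the $a_I$, not necessarily independent, have bounded means and satisfy $\E e^{\lambda(a_I-\E a_I)}\le e^{\nu\lambda^2/2}$ for all $\lambda\in\R$. If $\overline T$ is the operator with coefficients $\E a_I$, then
\[
\PP\{\|T_\omega f-\overline Tf\|_p>t\|f\|_p\}\le Ce^{-ct^2/\nu}\qquad\text{for all }f\in L^p(\R),\ t>0 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(A) Take the splitting in (\ref{thm:as}.b). Since $\sup_I|z_I|<\infty$ almost surely, the event $\Omega_\eta=\{\sup_I|z_I|\le R\}$ has the required probability for large $R$. On it $\|zb\|\le R\|b\|$, and the other two terms are controlled by \eqref{eq:mean}.

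(B) Let $a'_I=a_I-\E a_I$. The hypothesis gives $\|a'_I\|_q\le C\sqrt{\nu q}$; see \cite[Theorem~2.1]{BLM}. For $q\ge\max(p,2)$, two applications of Minkowski's inequality give $(\E\|a'b\|^q)^{1/q}\le C\sqrt{\nu q}\,\|b\|$, with $C$ independent of $q$. Use Proposition~\ref{prop:square}, and Chebyshev's inequality with $q$ a small multiple of $t^2/\nu$. Bounded values of $t^2/\nu$ are absorbed in the constant.
\end{proof}

We close with three examples.

\emph{Identically distributed coefficients.} If the independent $a_I$ have a common law, the sequence $\tau_q(a_I/\lambda)^2$ is constant. So it has finite Carleson norm only when it vanishes, that is, when $\|a_I\|_2\le\lambda$. Thus $T$ is bounded from $L^p(\R)$ to $L^p(L^q)$ if and only if $\E|a_I|^{\max(q,2)}<\infty$. In contrast, if $q<2$ and every $a_I$ equals one variable $\xi\in L^q\setminus L^2$, then $Tf=\xi f$ is bounded although $N_q(a)=\infty$. So independence cannot be dropped from the necessity in Theorem~\ref{thm:mixed}.

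\emph{Stable coefficients.} Let $1\le q<\alpha<2$ and $a_I=\sigma_I\theta_I$, where $\sigma_I\ge0$ and the $\theta_I$ are independent standard symmetric $\alpha$-stable variables. Since $\PP\{|\theta_I|>s\}\simeq s^{-\alpha}$ for $s\ge1$, we have $\E\Phi_q(t\theta_I)\simeq t^\alpha$ for $0<t\le1$. Hence $\tau_q(s\theta_I)\simeq s^{\alpha/(2-\alpha)}$ for small $s$. It follows that $T$ is bounded from $L^p(\R)$ to $L^p(L^q)$ if and only if
\[
\big\|\sigma_I^{2\alpha/(2-\alpha)}\big\|_\C<\infty .
\]
For $\sigma_I=(1+|j|)^{-\beta}$, $I\in\D^j$, this means $\beta>1/\alpha-1/2$, and then every coefficient has infinite variance. The condition also holds when $\sigma_I=1$ for $I=[0,2^{-j})$, $j\ge0$, and $\sigma_I=0$ otherwise. In that case there is no bound $\|\sum_{I\ni x}t_Ia_I\|_q\le C\|t\|_{\ell^2}$ uniform in $x$, because $\|\sum t_I\theta_I\|_q=c\|t\|_{\ell^\alpha}$.

\emph{The additional term for $p>2$.} For $j\ge1$ and $I\in\D^j$ contained in $[0,1)$, let $a_I$ equal $R_I=j^{1/2}|I|^{-1/p}$ with probability $|I|/j$, and $0$ otherwise, independently. Let $a_I=0$ for the remaining intervals. For the nontrivial coefficients, $\|a_I\|_2^r=\|a_I\|_{2,\infty}^r=|I|$. So (\ref{thm:as}.b) holds with $v=a$. On the other hand,
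\[
\sum_IR_I^{-p}=\sum_jj^{-p/2}<\infty,\qquad\sum_I\PP\{a_I=R_I\}=\sum_jj^{-1}=\infty .
\]
Suppose $a_I=u_I+z_I$ with $\sup_I\E|u_I|^p<\infty$ and $\sum\PP\{z_I\ne0\}<\infty$. Then $\PP\{a_I=R_I\}\le CR_I^{-p}+\PP\{z_I\ne0\}$ would be summable, a contradiction. Hence the term $v$ cannot be omitted from Theorem~\ref{thm:as}. Similarly, the inequality in (A) on an event $\Omega'$ would make $\PP(\Omega'\cap\{a_I=R_I\})$ summable, and the two Borel--Cantelli lemmas would give $\PP(\Omega')=0$. So part (A) of Theorem~\ref{thm:conc} fails for every $p>2$.

\end{document}
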